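# The Worst-Case Error of the Modified Conjugate Residual Method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the worst-case Euclidean error of the Modified Conjugate Residual (MCR) method of Chandra, Eisenstat and Schultz [4] for non-singular symmetric systems. Arithmetic is exact throughout, so the results also apply to MINRES [13]. The worst case of the residual is known exactly [8, 11]. For the error, [4] follows what is still the usual practice and multiplies the residual bounds by the condition number $\kappa$ of the matrix. We ask what this factor should really be.

The error decreases monotonically on definite systems [7, 10], and related monotonicity properties last until negative curvature is detected [12]. Rates free of $\kappa$ are known under smoothness assumptions on the solution [9] and for the backward error [6]. To our knowledge, neither the worst-case error nor the correct factor in the Chebyshev-type bounds has been found before.

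In section 2 we give an exact formula for the worst-case error, for every spectrum and every step. In section 3 we treat a positive interval together with finitely many negative eigenvalues, and find the exact asymptotic constant. When no negative eigenvalue is closer to the origin than the interval is, $\kappa$ can be replaced asymptotically by $2.8388\ldots$, and by no smaller absolute constant. The corresponding constant for Conjugate Gradients on definite systems is $8/(3\sqrt3)$. In section 4 we show that $2.8388\ldots$ is also the best asymptotic constant for two intervals of equal length, provided one extra iteration is allowed. For MCR both sections also give bounds with larger constants that hold at every step; the best constants of that kind remain open. Sections 5 and 6 apply the results to the forced vibration problem.

## 2. The Worst-Case Error

Let $Ax=f$ with $A$ non-singular and symmetric, and let $e_k=x-x_k$. All norms are Euclidean. Write $\bar R_k$ for the set of real polynomials $R$ of degree at most $k$ with $R(0)=1$. Let $\lambda_i$ be the distinct eigenvalues of $A$, and let $w_i$ be the squared norm of the component of $e_0$ in the $i$th eigenspace.

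By Theorem 2.1 of [4], $e_k=R_k(A)e_0$, where $R_k$ minimizes $\sum w_i\,g(\lambda_i)R(\lambda_i)^2$ over $\bar R_k$ and $g(\lambda)=\lambda^2$. Equivalently,

$$\sum_i w_i\,g(\lambda_i)R_k(\lambda_i)\lambda_i^j=0,\qquad 1\le j\le k. \tag{2.1}$$

For positive definite $A$, the choice $g(\lambda)=\lambda$ gives Conjugate Gradients. Theorems 2.1 and 2.2 hold for both choices.

For a compact set $S\subset\mathbb R\setminus\{0\}$, let $W_k(S)$ be the supremum of $\|e_k\|/\|e_0\|$ over all $A$ with spectrum in $S$ and all $e_0\ne0$. If $S$ is the spectrum of a given matrix, this is the worst case for that matrix. For $0\le s\le g(\lambda)$ define

$$v_s(\lambda)=\frac{2\sqrt{s\,(g(\lambda)-s)}}{g(\lambda)} .$$

This function is concave in $s$ and lies between 0 and 1.

**Theorem 2.1:** If $0<s\le\min_S g$, $R\in\bar R_k$, and $|R|\le Mv_s$ on $S$ with $M\ge0$, then $W_k(S)\le M$.

*Proof:* We suppress the argument $\lambda_i$. By (2.1) and the inequality between the arithmetic and geometric means,

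$$\sum w_i\,gR_k^2=\sum w_i\,gR_kR\le\sum w_i\,2M\sqrt s\,\sqrt{g-s}\,|R_k|\le\sum w_i\bigl(M^2s+(g-s)R_k^2\bigr).$$

Cancelling $\sum w_i\,gR_k^2$ leaves $s\|e_k\|^2\le M^2s\|e_0\|^2$. ∎

The use of a free multiplier is familiar from proofs of the Kantorovich inequality. On $k+1$ points it turns out to lose nothing. For a set $I=\{\lambda_0,\dots,\lambda_k\}$ of distinct points put

$$\ell_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad \Phi(I)=\max_{0\le s\le\min_I g}\ \sum_{i=0}^k|\ell_i|\,v_s(\lambda_i).$$

The $\ell_i$ are the Lagrange coefficients at the origin: $P(0)=\sum\ell_iP(\lambda_i)$ whenever $\deg P\le k$.

**Theorem 2.2:** If $S$ has more than $k$ points, then

$$W_k(S)=\sup\{\,1/\Phi(I):\ I\subset S,\ |I|=k+1\,\}. \tag{2.2}$$

*Proof:* First let $S=I$, and let $s$ attain $\Phi=\Phi(I)$. The derivative of the sum tends to $+\infty$ at $0$ and to $-\infty$ at $\min_I g$, so $s$ is an interior point. The polynomial with values $\operatorname{sign}(\ell_i)v_s(\lambda_i)/\Phi$ lies in $\bar R_k$. Theorem 2.1 therefore gives $W_k(I)\le1/\Phi$.

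For the reverse inequality put $g_i=g(\lambda_i)$ and $u_i=\sqrt{s/(g_i-s)}$. At $\lambda_i$ we have $\partial_sv_s=(u_i^{-1}-u_i)/g_i$ and $v_s-s\,\partial_sv_s=u_i$. Since the sum is stationary at $s$,

$$\sum\frac{|\ell_i|}{g_iu_i}=\sum\frac{|\ell_i|u_i}{g_i},\qquad \sum|\ell_i|u_i=\Phi. \tag{2.3}$$

Choose $w_i=|\ell_i|/(g_iu_i)$, and let $R$ interpolate the values $\operatorname{sign}(\ell_i)u_i/\Phi$. The second identity in (2.3) gives $R\in\bar R_k$. Since $w_ig_iR(\lambda_i)=\ell_i/\Phi$, the polynomial $R$ satisfies (2.1). The first identity gives $\sum w_iR(\lambda_i)^2=\Phi^{-2}\sum w_i$. Hence $W_k(I)=1/\Phi$.

Now take any spectrum in $S$ and any weights with $\sum w_i=1$, and hold the resulting $R_k$ fixed. The non-negative weights of sum one that satisfy (2.1) form a polytope defined by $k+1$ equations. For all of them $R_k$ is a minimizer. The linear function $\sum w_iR_k(\lambda_i)^2$ is largest at a vertex, and a vertex has at most $k+1$ non-zero weights. ∎

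Replacing $v_s$ by 1 in (2.2) gives the known formula [8, 11] for the worst-case residual $Q_k(S)=\min_{\bar R_k}\max_S|R|$. In particular $W_k\ge Q_k$.

For MCR we shall also need two crude estimates. If $\mu=\min_S|\lambda|$ and $s=\mu^2/2$, then $v_s\ge\mu/|\lambda|\ge\mu^2/\lambda^2$ on $S$. Thus

$$W_k(S)\le\max_S|\lambda R(\lambda)|/\mu\qquad\text{for every }R\in\bar R_k. \tag{2.4}$$

Next, compare powers of $y$ in the partial fraction expansion $\prod(1-y/\lambda_i)^{-1}=\sum\ell_i/(1-y/\lambda_i)$. This gives

$$\sum\ell_i\lambda_i^{-1}=\sum\lambda_i^{-1},\qquad \sum\ell_i\lambda_i^{-2}=\tfrac12\Bigl(\sum\lambda_i^{-1}\Bigr)^2+\tfrac12\sum\lambda_i^{-2}.$$

The same choice of $s$, made for the set $I$, shows that $\Phi(I)\ge1/2$, and that $\Phi(I)\ge1$ if $I$ is positive. Therefore

$$W_k(S)\le2,\qquad\text{and}\qquad W_k(S)\le1\ \text{ if }S\subset(0,\infty). \tag{2.5}$$

## 3. Error Bounds – One Interval and a Few Negative Eigenvalues

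Let $S=\{\mu_1,\dots,\mu_m\}\cup[a,b]$, where $m\ge0$, $0<a<b$, and the $\mu_j$ are distinct and negative. Put

$$\alpha=\frac ab,\qquad \rho=\rho_\alpha=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad \delta=\frac{\min_S|\lambda|}{a}\le1 .$$

Theorem 3.1 of [4] bounds $\|e_{k+m}\|/\|e_0\|$ by $2C\kappa\rho^k$, where $C=\prod(1+b/|\mu_j|)$. We replace $C$ and $\kappa$ by

$$B=\prod_{j=1}^m\left(\frac{\sqrt{1+a/|\mu_j|}+\sqrt{\alpha+a/|\mu_j|}}{1+\sqrt\alpha}\right)^2,\qquad \Gamma=\min_{0<\eta\le\delta}\frac1{(1+\sqrt\alpha)^2F(\alpha,\eta)},$$

where

$$F(\alpha,\eta)=\frac\eta8\bigl(\sqrt{1-\eta}+\sqrt{1-\alpha\eta}\bigr)\bigl(\sqrt{1+\eta}+\sqrt{1+\alpha\eta}\bigr).$$

Finally, set

$$\chi=\frac{1+\sqrt{33}}{16},\qquad \eta_*=\sqrt{1-\chi^2}=0.9068\ldots,\qquad \Gamma_*=\frac8{\eta_*(1+5\chi)}=2.8388\ldots$$

**Theorem 3.1:** For MCR and the set $S$ above:

(i) $\displaystyle\lim_{k\to\infty}W_{k+m}(S)/\rho^k=2B\Gamma$.

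(ii) If the spectrum of $A$ lies in $S$ and $k\ge m+3$, then

$$\|e_{k+m}\|\le 2B\Gamma\,\rho^k\bigl(1-\rho^{k/(m+2)}\bigr)^{-2m-8}\,\|e_0\|.$$

(iii) $1/(2\delta)\le\Gamma\le\Gamma_*/\delta$. If $\delta\ge\eta_*$, then $\Gamma\le\Gamma_*$, and $\Gamma\to\Gamma_*$ as $\alpha\to0$.

The proof uses the polynomials of Bernstein and Szegő. Their application to minimax problems with a fixed weight is classical [1, 14]; see [5] for recent results, and [2] for bounds with outlying eigenvalues. In (2.2), however, one set of points must serve for all the weights $v_s$ at once.

The function

$$\lambda(z)=\frac{a+b}2-\frac{b-a}4\,(z+z^{-1})$$

maps the unit circle onto $[a,b]$ and the open disc onto the complement. Its inverse $z(\xi)$ increases from 0 to 1 on $(-\infty,a)$, and $z(0)=\rho$. We identify functions on $[a,b]$ with the corresponding functions on the circle. Let $\omega$ be the Poisson measure of the point $\rho$, and put $\mathcal G(V)=\exp\int\log V\,d\omega$. If $D$ is analytic and has no zeros in the closed disc, then $\mathcal G(|D|)=|D(\rho)|$. For $\xi<a$ and $|z|=1$,

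$$\lambda(z)-\xi=\frac{b-a}{4z(\xi)}\,|1-z(\xi)z|^2,\qquad z(\xi)=\frac{\sqrt{b-\xi}-\sqrt{a-\xi}}{\sqrt{b-\xi}+\sqrt{a-\xi}}. \tag{3.1}$$

It follows that

$$\mathcal G(\lambda-\xi)=\frac{a}{(1+\sqrt\alpha)^2}\Bigl(\sqrt{1-\xi/a}+\sqrt{1-\xi/b}\Bigr)^2. \tag{3.2}$$

For a real polynomial $H$ of degree at most $2k$, define

$$T_k[H](\lambda(z))=\tfrac12\bigl(z^{-k}H(z)+z^kH(1/z)\bigr).$$

This is a polynomial in $\lambda$ of degree at most $k$, equal to $\operatorname{Re}(z^{-k}H)$ on the circle. For fixed $H$,

$$2\rho^k\,T_k[H](0)\to H(\rho)\qquad(k\to\infty). \tag{3.3}$$

Call $H$ *admissible* if it has no zeros in the closed disc and $H(0)>0$. By the theorems of Weierstrass and Fejér–Riesz, every positive continuous function on $[a,b]$ is a uniform limit of functions $|H|$ with $H$ admissible.

**Lemma 3.2:** Let $H$ be admissible. For each $k\ge1$ there are nodes $a=\lambda_0<\dots<\lambda_k=b$ such that, as $k\to\infty$,

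$$2\rho^k\sum_j|\ell_j|\,\varphi(\lambda_j)\to H(\rho)\int\frac{\varphi}{|H|}\,d\omega ,$$

uniformly for $\varphi$ in any compact subset of $C[a,b]$.

*Proof:* $H$ is positive on $[-1,1]$, so it has a continuous argument in the closed disc that vanishes at $\pm1$. Hence $k\vartheta-\arg H(e^{\mathrm i\vartheta})$ takes the values $j\pi$ at some points $0=\vartheta_0<\dots<\vartheta_k=\pi$. Let $\lambda_j=\lambda(e^{\mathrm i\vartheta_j})$. At these points $z^{-k}H=(-1)^j|H|$, and $\ell_j$ has sign $(-1)^j$.

A real polynomial $\psi(\lambda)$ equals $\operatorname{Re}\Psi(z)$ on the circle for some real polynomial $\Psi$, and $\Psi(\rho)=\int\psi\,d\omega$. For large $k$, interpolation of $T_k[H\Psi]$ gives

$$\sum_j|\ell_j|\,|H|(\lambda_j)\,\psi(\lambda_j)=T_k[H\Psi](0).$$

By (3.3), the assertion holds for $\varphi=|H|\psi$, and these functions are dense in $C[a,b]$. The functionals are positive, and the case $\psi=1$ shows that their norms are bounded. The lemma follows. ∎

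*Proof of Theorem 3.1:* (i) Let $\Pi(\lambda)=\prod(1-\lambda/\mu_j)$ and $g_0=\min_Sg$. Let $s_*$ maximize $\mathcal G(v_s)$ on $(0,g_0]$. The derivative of $\log\mathcal G(v_s)$ is

$$\frac12\int\Bigl(\frac1s-\frac1{g-s}\Bigr)d\omega .$$

It tends to $-\infty$ as $s\to g(a)$, because $\int(\lambda-a)^{-1}d\omega=\infty$. So $s_*<g(a)$, and $V=v_{s_*}/\Pi$ is positive on $[a,b]$. By (3.2),

$$\mathcal G(\Pi)=B,\qquad \mathcal G(v_s)=(1+\sqrt\alpha)^2F(\alpha,\eta)\quad\text{for }s=(\eta a)^2. \tag{3.4}$$

Thus $\mathcal G(V)=1/(B\Gamma)$.

For the upper bound take $H$ admissible and $k$ large. The polynomial $R=\Pi\,T_k[H]/T_k[H](0)$ lies in $\bar R_{k+m}$ and vanishes at the $\mu_j$. Theorem 2.1 and (3.3) give

$$\limsup W_{k+m}/\rho^k\le 2\max(|H|/V)\,/\,\mathcal G(|H|).$$

The right side tends to $2B\Gamma$ as $|H|\to V$.

For the lower bound let $I_k$ consist of the $\mu_j$ and the nodes of Lemma 3.2. The Lagrange coefficient of a node $\lambda_j$ in $I_k$ is $\ell_j/\Pi(\lambda_j)$. The coefficients of the negative points are bounded in $k$, since $0<\lambda/(\lambda-\mu)<1$ when $\mu<0<\lambda$. Therefore

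$$2\rho^k\,\Phi(I_k)\to\mathcal G(|H|)\max_{0\le s\le g_0}\int\frac{v_s}{\Pi\,|H|}\,d\omega . \tag{3.5}$$

As $|H|\to V$, the right side tends to $\mathcal G(V)\max_s\int v_s/v_{s_*}\,d\omega$. By concavity in $s$ and the optimality of $s_*$,

$$\int\frac{v_s}{v_{s_*}}\,d\omega\le1+(s-s_*)\int\frac{\partial_sv_s|_{s=s_*}}{v_{s_*}}\,d\omega\le1 .$$

Theorem 2.2 now gives $\liminf W_{k+m}/\rho^k\ge2B\Gamma$.

(ii) Put $\theta=\sqrt{s_*}$. By (3.1), $V=|D|$ on the circle, where, for some constant $D_0>0$,

$$D(z)=D_0\,\frac{(1-z(\theta)z)(1-z(-\theta)z)}{(1-\rho z)^4\prod_j(1-z(\mu_j)z)^2}. \tag{3.6}$$

The denominator has $2m+4$ factors $1-rz$ with $0<r\le\rho$. Let $l=\lceil k/(m+2)\rceil\ge2$ and $\tau=\rho^l$. Form $H$ by replacing each $(1-rz)^{-1}$ with $\sum_{i<l}(rz)^i$. Then $H$ is admissible, its degree is $2+(2m+4)(l-1)\le2k$, and

$$|H|\le(1+\tau)^{2m+4}V\ \text{ on the circle},\qquad H(\rho)\ge(1-\tau^2)^{2m+4}/(B\Gamma).$$

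The function $z^{2k}H(1/z)/H(z)$ is a power of $z$ times one finite Blaschke product for each factor of $H$. Keeping only the four that come from $(1-\rho z)^{-4}$, and writing $\rho=e^{-u}$, we get

$$\frac{\rho^{2k}|H(1/\rho)|}{H(\rho)}\le\Bigl(\frac{l\sinh u}{\sinh lu}\Bigr)^4\le\frac1{\cosh^2(lu/2)}=1-\Bigl(\frac{1-\tau}{1+\tau}\Bigr)^2 .$$

Here we used $2\sinh(lu/2)\ge l\sinh u$. Hence $T_k[H](0)\ge\frac12\rho^{-k}H(\rho)(1-\tau)^4$. Apply Theorem 2.1 to $\Pi\,T_k[H]/T_k[H](0)$ and use $\tau\le\rho^{k/(m+2)}$.

(iii) With $p=\sqrt{1-\eta}$ and $q=\sqrt{1+\eta}$,

$$\eta\,\partial_\eta\log F(0,\eta)=2-\frac1{2p}-\frac1{2q}.$$

So $F(0,\cdot)$ is largest when $p+q=4pq$. Since $p^2+q^2=2$, this means $pq=\chi$ and $\eta=\eta_*$, and the maximum is $1/\Gamma_*$. Moreover

$$(1+\alpha)F(\alpha,\eta_*)\ge1/\Gamma_*,\qquad0\le\alpha\le1. \tag{3.7}$$

Indeed, the left side is log-concave in $\alpha$, equality holds at $\alpha=0$, and at $\alpha=1$ the inequality reduces to $\chi\ge1/3$. This proves the assertions for $\delta\ge\eta_*$.

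For general $\delta$, use $v_{\delta^2s}\ge\delta v_s$ with $s=(\eta_*a)^2$ to get $\Gamma\le\Gamma_*/\delta$. The lower bound follows from $v_s\le2\sqrt s/a\le2\delta$ on $[a,b]$ for $s\le g_0$. ∎

The proof of (i) with $v_s$ replaced by 1 gives $Q_{k+m}\sim2B\rho^k$. So $\Gamma$ is exactly the limiting ratio of the worst-case error to the worst-case residual. By (iii), it is large only when a negative eigenvalue is much closer to the origin than $a$ is.

The usual Euclidean bound for Conjugate Gradients is $2\sqrt\kappa\,\rho^k$. The same argument finds the correct factor there.

**Theorem 3.3:** For Conjugate Gradients,

$$\lim_{k\to\infty}\frac{W_k([a,b])}{2\rho^k}=\min_{0<\eta\le1}\frac2{(1+\sqrt\alpha)\sqrt\eta\,\bigl(\sqrt{1-\eta}+\sqrt{1-\alpha\eta}\bigr)}\le\frac8{3\sqrt3},$$

and the middle expression tends to $8/(3\sqrt3)$ as $\alpha\to0$.

*Proof:* The proof of Theorem 3.1(i) applies with $g(\lambda)=\lambda$ and $m=0$. Only the evaluation (3.4) changes, and (3.2) with $s=\eta a$ gives the stated expression. At $\alpha=0$ its minimum is $8/(3\sqrt3)$, attained at $\eta=3/4$. For this $\eta$ the denominator is log-concave in $\alpha$ and is larger at $\alpha=1$ than at $\alpha=0$. ∎

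We return to MCR and record a bound valid at every step.

**Theorem 3.4:** If the spectrum of $A$ lies in $[a,b]$, then $\|e_k\|\le10\,\rho^k\|e_0\|$ for all $k\ge0$.

*Proof:* If $\rho^k\ge1/10$, use (2.5). For $k\ge1$ let $H=\bigl(\sum_{i\le k}(\rho z)^i\bigr)^2$. On the circle $\lambda/a=|1-\rho z|^2/(1-\rho)^2$, so

$$\frac\lambda a\,|T_k[H]|\le\frac{(1+\rho^{k+1})^2}{(1-\rho)^2},\qquad T_k[H](0)\ge\frac{(1-\rho^{2k+2})^2}{2\rho^k(1-\rho^2)^2}.$$

The normalized polynomial $P_k\in\bar R_k$ therefore satisfies

$$\frac\lambda a\,|P_k(\lambda)|\le\frac{8\rho^k}{(1-\rho^k)^2}\quad\text{on }[a,b]. \tag{3.8}$$

When $\rho^k<1/10$ the result follows from (2.4). ∎

## 4. Error Bounds – Two Intervals

Now let $S=[-d,-c]\cup[a,b]$ with $a,c>0$ and $b-a=d-c>0$. Put $\beta=ac/(bd)$ and $\rho_\beta=(1-\sqrt\beta)/(1+\sqrt\beta)$. Theorem 3.2 of [4] bounds $\|e_k\|/\|e_0\|$ by $2\kappa\rho_\beta^{\lfloor k/2\rfloor}$.

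**Theorem 4.1:** Let $k\ge1$ and $n=\lfloor(k-1)/2\rfloor$. For MCR and every such $S$:

(i) $W_k(S)\le14\,\rho_\beta^{\,n}$.

(ii) $\limsup_{k\to\infty}W_k(S)/\rho_\beta^{\,n}\le2\Gamma_*$. No smaller constant is valid for all such $S$.

(iii) For each even $k$, the ratio $W_k(S)/\rho_\beta^{\,k/2}$ is unbounded as $S$ varies. Thus $n$ cannot be replaced by $\lfloor k/2\rfloor$ in (i), whatever the constant.

*Proof:* Changing the sign of $A$ if necessary, we may assume $\gamma=c-a\ge0$. The map $t=\lambda(\lambda+\gamma)$ takes each interval onto $[ac,bd]$. It identifies $\lambda$ with $\lambda^*=-\gamma-\lambda$. The symbols $\alpha$, $\rho_\alpha$ and $z$ still refer to $[a,b]$. Let $\zeta$ be the disc variable of $[ac,bd]$; the polynomials $T_n[\cdot]$ and $P_n$ are now taken for that interval.

(i) If $\rho_\beta^n\ge1/7$, use (2.5). Otherwise let $U(\lambda)=1+\gamma\lambda/(a^2+c^2)$. The linear fractional function $cU(\lambda)/(\lambda+\gamma)$ has its pole in $(-c,a)$. At $a$ and $-c$ it takes the values $\pm c(a+c)/(a^2+c^2)$, which are at most $5/4$ in modulus. It is monotone along the arc from $a$ through $\infty$ to $-c$, so on $S$

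$$\frac{|\lambda U(\lambda)|}a\le\frac54\cdot\frac t{ac}.$$

Apply (2.4) to $U(\lambda)P_n(t)$, which has degree at most $2n+1\le k$. By (3.8), $W_k\le10\,(7/6)^2\rho_\beta^n<14\rho_\beta^n$.

(ii) Let $\theta=\eta_*a$ and $v=v_{\theta^2}$. Let $D$ be the function (3.6) for this $\theta$ and $m=0$, so that $|D|=v$ on the circle. Put

$$G(\lambda)=z(\lambda)D(z(\lambda)).$$

Then $G$ is analytic off $[a,b]$, vanishes at infinity, and has boundary values of modulus $v$ on $[a,b]$. Since $\beta\ge\alpha^2$, we have $\rho_\beta\le\rho_\alpha(1+\sqrt\alpha)^2/(1+\alpha)$. By (3.4) and (3.7),

$$G(0)=\rho_\alpha(1+\sqrt\alpha)^2F(\alpha,\eta_*)\ge\rho_\beta/\Gamma_*. \tag{4.1}$$

We claim that $|G|\le v$ on $(-\infty,-a]$ as well. Let $y(\xi)=\sqrt{(1-\xi/a)/(1-\xi/b)}$, which decreases on $(-\infty,a)$. Fix $\lambda\le-a$ and write $y=y(\lambda)$. The rational identity $D(z)D(1/z)=v(\lambda(z))^2$ gives

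$$\frac{G(\lambda)^2}{v(\lambda)^2}=\frac{J(0)^4}{J(\theta)J(-\theta)},\qquad J(\xi)=\frac{z(\xi)-z(\lambda)}{1-z(\xi)z(\lambda)}=\frac{y-y(\xi)}{y+y(\xi)} .$$

Since $J(\theta)\ge J(0)>0$, it suffices to prove $J(-\theta)\ge J(0)^3$. This is equivalent to

$$y(-\theta)\le\frac{3y^2+1}{y^2+3}.$$

The right side increases with $y$, and $y^2\ge2/(1+\alpha)$. So it is enough that

$$\frac{1+\eta_*}{1+\alpha\eta_*}\le\Bigl(\frac{7+\alpha}{5+3\alpha}\Bigr)^2 .$$

After clearing denominators and cancelling $1-\alpha$, this reads $\eta_*(25+6\alpha+\alpha^2)\le24+8\alpha$. It holds because $\eta_*<24/25$, and the claim is proved.

Now write $G=G_1+\lambda G_2$, where

$$G_1=\frac{\lambda G(\lambda^*)-\lambda^*G(\lambda)}{\lambda-\lambda^*},\qquad G_2=\frac{G(\lambda)-G(\lambda^*)}{\lambda-\lambda^*}.$$

These functions are analytic off $S$, invariant under $\lambda\mapsto\lambda^*$, and zero at infinity. They are therefore analytic functions of $\zeta$ in the disc, real on the real axis and zero at $\zeta=0$. They are continuous on the closed disc, because $G$ is continuous up to each side of $[a,b]$ and $\lambda\ne\lambda^*$ on $S$.

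Given $\epsilon>0$, approximate $G_1/\zeta$ and $G_2/\zeta$ uniformly by real polynomials $H_1$ and $H_2$. Since $|G|\le v$ and $v>0$ on $S$, and by (4.1), we can arrange that

$$|H_1+\lambda H_2|\le(1+\epsilon)v\ \text{ on }S,\qquad H_1(\rho_\beta)\ge(1-\epsilon)/\Gamma_* .$$

For large $n$, the polynomial $P=T_n[H_1](t)+\lambda\,T_n[H_2](t)$ has degree at most $2n+1$ in $\lambda$ and satisfies $|P|\le(1+\epsilon)v$ on $S$. By (3.3), $2\rho_\beta^nP(0)\to H_1(\rho_\beta)$. Theorem 2.1 gives the upper bound.

To see that the constant is best possible, fix $[a,b]$ and an admissible $H$. Lemma 3.2 provides nodes $t_0,\dots,t_n$ in $[ac,bd]$, with coefficients $\ell_j$. Let $I_n$ consist of their $2n+2$ preimages $\lambda_j\in[a,b]$ and $\lambda_j^*$. The Lagrange coefficients of these two points are $\ell_j|\lambda_j^*|/(\lambda_j+|\lambda_j^*|)$ and $\ell_j\lambda_j/(\lambda_j+|\lambda_j^*|)$. Hence

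$$2\rho_\beta^n\,\Phi(I_n)\to H(\rho_\beta)\max_{0\le s\le a^2}\int\frac{|\lambda^*|\,v_s(\lambda)+\lambda\,v_s(\lambda^*)}{(\lambda+|\lambda^*|)\,|H|}\,d\omega_\beta ,$$

where $\omega_\beta$ is the Poisson measure of $\rho_\beta$.

Let $c\to\infty$. Then $\rho_\beta\to\rho_\alpha$, $|\lambda^*|\to\infty$, and $t/c-\lambda\to0$ uniformly. So the right side tends to the right side of (3.5) with $m=0$. By the choice of $H$ this can be made arbitrarily close to $1/\Gamma$, and $\Gamma\to\Gamma_*$ as $\alpha\to0$. Theorem 2.2 with $k=2n+1$ completes the proof of (ii).

(iii) Here $k=2n+2$. Fix $[a,b]$ and a set $I$ of $n+1$ points in it. Add $n+2$ equally spaced points spanning $[-d,-c]$, and let $c\to\infty$. The coefficients of the points of $I$ tend to their values for $I$ alone. Those of the added points are $O(c^{-n-1})\cdot O(c^{n+1})=O(1)$, while $v_s\le2b/c$ there. By Theorem 2.2,

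$$\liminf_{c\to\infty}W_k(S)\ge W_n([a,b])\ge Q_n([a,b])\ge\rho_\alpha^{\,n}.$$

Thus $\liminf W_k(S)/\rho_\beta^{\,n+1}\ge1/\rho_\alpha$, which is unbounded as $\alpha\to1$. ∎

## 5. The Model Problems

Consider $-\Delta w-\sigma w=\phi$ on the unit square ($\nu=2$) or cube ($\nu=3$), with Dirichlet conditions. As in [4], let $A$ be $h^2$ times the five-point or seven-point operator with mesh-width $h$. Its eigenvalues are

$$4\sum_{i=1}^\nu\sin^2(\pi j_ih/2)-\sigma h^2,\qquad 1\le j_i<1/h. \tag{5.1}$$

Assume that $\sigma$ is not an eigenvalue of $-\Delta$, and let $\Lambda$ be the first eigenvalue above $\sigma$. Let $[a,b]$ be the convex hull of the positive eigenvalues of $A$. The factor $2C\kappa$ of [4] then grows like $h^{-2m-2}$. No such growth is needed.

**Theorem 5.1:** There are constants $K$ and $h_0>0$, depending only on $\sigma$ and $\nu$, such that for all $h\le h_0$, all $k\ge0$ and all data,

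$$\|e_k\|\le K\rho^k\|e_0\|.$$

Moreover $\log(1/\rho)\sim h\sqrt{(\Lambda-\sigma)/\nu}$ as $h\to0$.

*Proof:* After division by $h^2$, the eigenvalue (5.1) is at least $4|j|^2-\sigma$, and it tends to $\pi^2|j|^2-\sigma$ for each fixed $j$. So for small $h$ the number $m$ and the ratios $a/|\mu_j|$ are bounded. Hence $B$ and $\Gamma$ are bounded. Also $a/h^2\to\Lambda-\sigma$ and $b\to4\nu$, which gives the asymptotics of $\rho$.

If $\rho^{k-m}\le1/2$ and $h$ is small, then $k-m\ge m+3$, and Theorem 3.1(ii) applies with a bounded factor. If $\rho^{k-m}>1/2$, use (2.5). In both cases the result follows because $\rho^m\to1$. ∎

## 6. Numerical Values

Table 1 gives the limits as $h\to0$ of the constants in Theorem 3.1, for the four problems solved in [4]. The entries are evaluated from the formulas of section 3.

| Dimension | $\sigma$ | $m$ | $B$ | $\Gamma$ | $2B\Gamma$ | Order of $2C\kappa$ |
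|---|---|---|---|---|---|---|
| 2 | 30 | 1 | 9.44 | 4.00 | 75.5 | $h^{-4}$ |
| 2 | 90 | 3 | 24.1 | 2.84 | 137 | $h^{-8}$ |
| 3 | 50 | 1 | 3.52 | 2.84 | 20.0 | $h^{-4}$ |
| 3 | 100 | 3 | 23.4 | 2.84 | 133 | $h^{-8}$ |

Table 1: Limiting constants in the error bound for the model problems.

For comparison, $2C\kappa$ exceeds $10^6$ in the first problem when $h=1/32$. The constant $2B\Gamma$ is asymptotically exact for the class of matrices with spectrum in $S$. An individual model matrix has a discrete spectrum and may converge faster, cf. [3]; its worst-case error at each step is given by Theorem 2.2.
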